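\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}
\newenvironment{demo}{\par\noindent{\em Proof}.\ }{\hfill$\Box$\par\medskip}
\newcommand{\step}[1]{\smallskip\par\noindent\textsc{Step #1:}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Exactly Optimal Strategies for the\\ Stochastic Goodwill Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Marinelli constructed nearly optimal Markov strategies for a stochastic
Nerlove--Arrow model in which advertising affects the volatility. We show
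that, if the noise is nondegenerate, a single feedback is exactly optimal
for all initial data on the given probability space. Its closed-loop
equation has a pathwise unique strong solution, although the diffusion
coefficient may jump across an unknown moving set. No convexity is
assumed, and the reward may be discontinuous. The result covers linear and
quadratic costs with arbitrary rewards, and all tame costs with monotone
rewards, outside a null set of parameters that does not depend on the
reward. For degenerate noise we give an example with no optimal strategy.
\bigskip\par\noindent
{\it Key Words:} optimal advertising, controlled volatility, pathwise
uniqueness, local time, Bellman equation.
\end{abstract}

\section{Introduction}

A firm that will launch a product at time $T$ must decide how much to
advertise at each earlier time. In the model of Nerlove and Arrow
\cite{NA}, the advertising effort $u_t$ feeds a stock of goodwill $x_t$
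which decays at a constant rate. Marinelli \cite{M} proposed the
stochastic version
\begin{equation}\label{eq:dyn}
dx_t=(u_t-\rho x_t)\,dt+\sigma(x_t,u_t)\,dw_t,\qquad
\sigma(x,u)=\sigma_0+\sigma_1|x|+\sigma_2u,
\end{equation}
with a reward $\varphi(x_T)$ and a running cost $h(u_t)$. The probability
space and the Brownian motion $w$ are given in advance. Theorem~1 of
\cite{M} states that, for each initial condition and each $\eps>0$, some
Markov strategy comes within $\frac43\eps$ of the value. We ask whether
one can take $\eps=0$.

If the probability space may be chosen together with the strategy, the
answer is known to be positive for nondegenerate noise \cite{K80,FS}, and
under a convexity condition also for degenerate noise \cite{ENJ}. De Feo
\cite{dF} extended such weak existence results to measurable coefficients
on an infinite horizon, and applied them to advertising with controlled
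volatility. To stay on the given space one needs a strong solution of the
closed-loop equation. This is available when the volatility is
nondegenerate and not controlled \cite{Z}, when structural assumptions
make the feedback locally Lipschitz, as in \cite{BM}, and when the
feedback jumps at a fixed threshold, as in \cite{SW}. Problems with linear
dynamics and a concave objective can also be solved by convex analysis
\cite{YZ}.

In general, however, the optimal volatility jumps across a time-dependent
set whose regularity is not known. The uniqueness theorems of Nakao
\cite{N} and Le Gall \cite{LG} require the variation of the coefficient to
be dominated independently of time, and the theory of \'Etor\'e and
Martinez \cite{EM} requires smooth curves that do not meet. Nondegeneracy
alone does not give strong solutions \cite{Bar}, and Wang and Zhang
\cite{WZ} turned this into a nondegenerate scalar control problem with no
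strong optimum. The closest recent work we know is that of Miao
\cite{Miao}. For finitely many actions and a uniformly convex terminal
cost satisfying a shape condition, it shows that the feedback has
continuous ordered thresholds. Even there the closed-loop equation is
solved only in the weak sense.

In this paper we prove strong solvability and pathwise uniqueness for the
optimal feedback of (\ref{eq:dyn}), with no convexity assumption on the
reward, the cost or the set of actions. The results are stated in
section~\ref{sec:model}. As in Le Gall's method, we show that the local
time of the difference of two solutions vanishes. Section~\ref{sec:neg}
identifies sets that this local time cannot charge.
Section~\ref{sec:ham} describes the surfaces on which the maximizer of the
Hamiltonian jumps. The main difficulty is at the points where the
derivatives of the value function meet these surfaces tangentially. We
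treat them in section~\ref{sec:sec}, using the fact that $v_{xx}$ and
$v_{tx}$ are semimartingales along optimal paths. The proof is completed
in section~\ref{sec:proof}. Section~\ref{sec:ex} shows that the $\eps$ in
Marinelli's theorem cannot always be removed when the noise degenerates.
Some open questions are collected at the end.

\section{The optimization problem and the main results}\label{sec:model}

Let $w$ be a Brownian motion on a filtered probability space
$(\Omega,\mathcal F,\mathbb F,\P)$ satisfying the usual conditions. Let
$\rho,\sigma_2>0$ and $c,\sigma_0,\sigma_1\ge0$, and let
$U\subset[0,\infty)$ be nonempty and compact. We denote by $\mathfrak U$
the set of progressively measurable $U$-valued processes. The firm
maximizes over $\mathfrak U$ the functional
\[
J(s,x;u)=\E\Big[e^{-c(T-s)}\varphi(x_T)-\int_s^Te^{-c(t-s)}h(u_t)\,dt\Big],
\]
where $x_t$ solves (\ref{eq:dyn}) with $x_s=x$. The reward $\varphi$ is
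upper semicontinuous and of polynomial growth. The cost $h:U\to\R$ is
bounded, lower semicontinuous and \emph{tame}, which means that its graph
is definable in an o-minimal expansion of the real field.

Tame costs include semialgebraic functions, functions that are piecewise
analytic on finitely many closed intervals, powers, exponentials and
logarithms. A fixed charge for $u>0$ is allowed. We use only the stability
of definability under elementary operations and differentiation, the
existence of one-sided limits, $C^k$ cell decomposition, and the formula
for the dimension of fibres \cite{vdD,DM}. The reader may replace
``definable'' by ``semialgebraic'' throughout.

\begin{thm}\label{th:main}
Assume $\sigma_0+\sigma_2\min U>0$. There is a finite union
$\mathcal E\subset\R^2$ of points and $C^1$ arcs, depending only on
$U,h,\sigma_0,\sigma_1,\sigma_2$, with the following property. Let
$(\rho,c)\notin\mathcal E$, and let at least one of these conditions hold:
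\begin{itemize}
\item[(a)] $h(u)\ge h(u_0)+\delta(u-u_0)^2$ on $U$, for some $u_0\in U$
and $\delta>0$;
\item[(b)] $\varphi$ is monotone and not constant.
\end{itemize}
Then there is a Borel function $u^*:[0,T)\times\R\to U$ such that, for
every $(s,x)\in[0,T)\times\R$:
\begin{itemize}
\item[(i)] the equation
\begin{equation}\label{eq:cl}
dx_t=(u^*(t,x_t)-\rho x_t)\,dt+\sigma(x_t,u^*(t,x_t))\,dw_t,\qquad x_s=x,
\end{equation}
has a strong solution $x^*$, and pathwise uniqueness holds;
\item[(ii)] $u^*_t=u^*(t,x^*_t)$ maximizes $J(s,x;\cdot)$ over
$\mathfrak U$, and it is the only maximizer up to $dt\otimes\P$-null sets;
\item[(iii)] every maximizing sequence converges to $u^*_t$ in
$L^2([s,T]\times\Omega)$.
\end{itemize}
If $\sigma_1\sigma_2\notin\{\frac12,1\}$, one can take
$\mathcal E=\emptyset$ when $U$ is finite, and when $U$ is an interval and
$h$ is either a polynomial of degree at most two or convex and piecewise
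linear.
\end{thm}

For example, let $U=[0,m]$, $\sigma_0>0$,
$\sigma_1\sigma_2\notin\{\frac12,1\}$, and $h(u)=u$ or $h(u)=u^2$, the two
costs singled out in \cite{M}. Then the theorem holds for all $\rho$, $c$,
$T$ and $\varphi$. Part (iii) shows that $\eps$-optimal strategies
converge as $\eps\to0$. The nondegeneracy assumption is not made in
\cite{M}, but without it exact optimality can fail.

\begin{thm}\label{th:ex}
Let $\rho=1$, $\sigma_1=0$, $U=[0,1]$ and $h=0$. There are $\sigma_2>0$
and a convex $\varphi\in C^2(\R)$ with bounded second derivative such
that, for all $T>0$ and $c\ge0$, the following holds. If $\sigma_0=0$ and
$\mathbb F$ is generated by $w$, then $J(0,x;\cdot)$ has no maximizer in
$\mathfrak U$ for any $x\ge0$. If $\sigma_0>0$, then (i)--(iii) hold.
\end{thm}

Until section~\ref{sec:ex} we assume $\sigma_0+\sigma_2\min U>0$. Put
$a(x,u)=\frac12\sigma(x,u)^2$ and $b(x,u)=u-\rho x$. The Bellman equation is
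\begin{equation}\label{eq:hjb}
v_t-cv+H(x,v_x,v_{xx})=0,\qquad
H(x,p,q)=\max_{u\in U}\big[a(x,u)q+b(x,u)p-h(u)\big].
\end{equation}
For a continuous reward, the value function is continuous up to $t=T$,
has polynomial growth, and solves (\ref{eq:hjb}) classically for $t<T$.
Its interior $C^{1+\alpha/2,2+\alpha}$ norms are bounded in terms of its
local supremum norms \cite{K80,K87,W}. Discontinuity of $h$ is harmless
here, because the closure of its graph can serve as the control set. Since
the data do not depend on time, we regard value functions as defined for
all $t\le T$.

Choose continuous $\varphi_n\downarrow\varphi$ with a common polynomial
bound, monotone if $\varphi$ is monotone. Let $v_n$ be the corresponding
value functions, and set $v=\lim v_n$. Then $v$ is a $C^{1,2}$ solution of
(\ref{eq:hjb}) for $t<T$, of polynomial growth. Define
\[
\Delta(t,x,u)=H(x,v_x,v_{xx})-a(x,u)v_{xx}-b(x,u)v_x+h(u)\ge0,
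\]
and let $u^*(t,x)$ be the largest zero of $\Delta(t,x,\cdot)$. This
function is upper semicontinuous, hence Borel.

\begin{lemma}\label{le:ver}
For every strategy, on any filtered probability space,
\begin{equation}\label{eq:ver}
J(s,x;u)\le v(s,x)-\E\int_s^Te^{-c(t-s)}\Delta(t,x_t,u_t)\,dt,
\end{equation}
and $J(s,x;u)=v(s,x)$ if the integral vanishes. Moreover,
$v(t,x)\to\varphi(x)$ as $t\uparrow T$ at continuity points of $\varphi$.
\end{lemma}
\begin{demo}
For $t<T$, let $J_t$ be the payoff with horizon $t$ and reward
$v(t,\cdot)$. By It\^o's formula and the moment bounds for (\ref{eq:dyn}),
$J_t$ equals the right-hand side of (\ref{eq:ver}) with $t$ in place of
$T$. Applying It\^o's formula to $v_n$ on $[t,T]$ and letting $n\to\infty$
gives $J\le J_t$. From $v\le v_n$ we get
$\limsup_{t\uparrow T}J_t\le J$. This proves the first two claims. The
last one follows from $J(t,x;u)\le v(t,x)\le v_n(t,x)$ with $u$ constant.
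\end{demo}

The essential point in Theorem~\ref{th:main} is therefore (i).

\section{Sets that do not carry local time}\label{sec:neg}

In this section $b,\varsigma:\R^2\to\R$ are Borel functions with
$\lambda\le\varsigma\le1/\lambda$ and $|b|\le1/\lambda$ for some
$\lambda>0$. We consider
\begin{equation}\label{eq:sde}
dX_t=b(t,X_t)\,dt+\varsigma(t,X_t)\,dw_t,\qquad
\cL=\partial_t+\tfrac12\varsigma^2\partial_x^2+b\,\partial_x .
\end{equation}
For $z=(t,x)$ put $\cC_r(z)=(t,t+r^2)\times(x-r,x+r)$, and
$\cC_r=\cC_r(0)$. We use four classical facts.
\begin{itemize}
\item[(K1)] Weak existence and uniqueness in law hold for (\ref{eq:sde})
\cite[Exercise 7.3.3]{SV}. Hence each solution is a Markov process with
respect to the underlying filtration.
\item[(K2)] For any It\^o process with these bounds, any stopping time
$\tau$ and $r\le1$,
$\E[\int_\tau^{\tau+r^2}|g(t,X_t)|\,dt\,|\,\mathcal F_\tau]\le
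Cr^{1/2}\|g\|_{L^2(\R^2)}$. It\^o's formula holds for functions in
$W^{1,2}_2$ \cite[Chapter 2]{K80}.
\item[(K3)] Such a process stays in a given tube around a continuous path
issuing from its starting point with probability bounded below in terms
of $\lambda$ and the tube \cite[Section I.8]{Bass}.
\item[(K4)] The functions $x\mapsto\E_{s,x}\psi(X_t)$, $|\psi|\le1$, have
a modulus of continuity depending only on $\lambda$ and $t-s>0$ (the
Krylov--Safonov estimate, see \cite{K87}).
\end{itemize}

A \emph{pair} consists of two solutions $X,Y$ driven by the same Brownian
motion and started at a time $s$ from deterministic, possibly different,
points. We write $D=X-Y$ and
$\eta_t=\varsigma(t,X_t)-\varsigma(t,Y_t)$, and denote by $L$ the local
time of $D$ at zero. A subset of $\R^2$ is \emph{negligible} if it lies in
a Borel set $B$ such that $\int\one_B(t,X_t)\,dL_t=0$ almost surely, for
every pair. Countable unions of negligible sets are negligible.

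This notion is local. Indeed, let $B$ lie in an open rectangle $O$. Since
$dL$ is carried by $\{X=Y\}$, conditioning at a countable dense set of
times shows that it suffices to consider pairs started in $O$ and stopped
when one component leaves $O$. By (K2), we may also require the starting
point of $X$ to belong to a prescribed subset of $O$ of full measure. If
the coefficients are changed outside $O$, a stopped pair can be continued,
on an enlarged space, to a pair for the new equation: take weak solutions
that are conditionally independent given the Brownian motion. The results
below therefore apply to locally bounded, locally nondegenerate
coefficients.

Fix a pair, a bounded stopping time $\zeta$, a compact set $K$ and
$r\in(0,1]$. Let $\tau_1$ be the first time at which $X_t=Y_t$ and
$(t,X_t)\in K$, and let $\tau_{i+1}$ be the first such time not smaller
than $\tau_i+r^2$. Set
\[
\Lambda(B)=\E\int_s^\zeta\one_B(t,X_t)\,dL_t,\quad
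n_r=\sum_i\P(\tau_i<\zeta),\quad
e_r=\sum_i\E\Big[\one_{\tau_i<\zeta}\int_{\tau_i}^{\tau_i+r^2}\!\!\eta_t^2\,dt\Big].
\]

\begin{lemma}\label{le:count}
With $K_r=\bigcup_{z\in K}\cC_r(z)$ we have
\[
\Lambda(K)\le\sqrt{n_re_r}+Cr^2n_r,\qquad
r^2n_r\le C\,\E\int_s^{\infty}\one_{K_r}(t,X_t)\,dt .
\]
\end{lemma}
\begin{demo}
The times that contribute to $\Lambda(K)$ lie in the intervals
$[\tau_i,\tau_i+r^2]$ with $\tau_i<\zeta$. Since $D_{\tau_i}=0$, Tanaka's
formula gives
\[
\E[L_{\tau_i+r^2}-L_{\tau_i}\,|\,\mathcal F_{\tau_i}]\le
\E\Big[\int_{\tau_i}^{\tau_i+r^2}\eta_t^2\,dt\,\Big|\,\mathcal F_{\tau_i}\Big]^{1/2}+Cr^2 .
\]
Summing and using the Cauchy--Schwarz inequality, we get the first bound.
The second holds because $|X_t-X_{\tau_i}|<r$ with conditional probability
at least $\frac12$ when $0<t-\tau_i<r^2/C$.
\end{demo}

\begin{lemma}\label{le:easy}
The following sets are negligible:
\begin{itemize}
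\item[(i)] an open rectangle on which $\varsigma$ is Lipschitz in $x$,
uniformly in $t$;
\item[(ii)] a bounded set any two points of which satisfy
$|t-t'|\le C|x-x'|^2$.
\end{itemize}
\end{lemma}
\begin{demo}
In case (i), $\int\one_{D>0}D^{-1}d\langle D\rangle$ is finite up to the
exit time. Hence $L$ vanishes up to that time \cite[Lemma IX.3.3]{RY}.

In case (ii), let $K$ be the closure of the set. Dividing the range of $x$
into intervals of length $r$, we cover $K_r$ by $O(1/r)$ rectangles of
area $O(r^3)$. By (K2), the expected occupation measure of $(t,X_t)$ has a
locally square integrable density. It therefore gives $K_r$ mass
$o(|K_r|^{1/2})=o(r)$, so that $n_r=o(1/r)$. Since $e_r\le Cr^2n_r$,
Lemma~\ref{le:count} gives $\Lambda(K)=0$.
\end{demo}

We next show that regular curves are negligible, however $\varsigma$
behaves near them. The argument compares radial and angular motion in the
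plane, in the spirit of Tsirelson \cite{T}. Put
\[
R_t=(X_t^2+Y_t^2)^{1/2},\qquad
N_t=X_t\,\varsigma(t,Y_t)-Y_t\,\varsigma(t,X_t).
\]

\begin{lemma}\label{le:rot}
For $\delta>0$ there are $\kappa,M>0$, depending only on $\delta$ and
$\lambda$, with the following property. If $|b|\le\kappa$, every pair with
$s=0$, $R_0\le1$ and $|D_0|\ge\delta$ satisfies
$\E\int_0^1N_t^2\one_{R_t\le M}\,dt\ge\kappa$.
\end{lemma}
\begin{demo}
Since $|N|\le CR$ and the fourth moments of $R$ are bounded, it suffices
to prove the claim without the indicator. If it fails, there are equations
and pairs $(X^n,Y^n)$ with $\sup|b_n|\to0$ and
$\E\int_0^1(N^n_t)^2dt\to0$. Along a subsequence the pairs converge in
law, jointly with their brackets and the integrals
$\int X^ndY^n-Y^ndX^n$ \cite{KP}. The limit is a continuous martingale
$(X,Y)$ with $X_0\ne Y_0$. All its brackets, including
$\langle X,Y\rangle$, have densities in $[\lambda^2,\lambda^{-2}]$, and
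$\int X\,dY-Y\,dX=0$.

By symmetry assume $X_0>0$. It\^o's formula shows that $Y/X$ equals the
constant $k=Y_0/X_0\neq1$ until $X$ vanishes. Since $\langle X,Y\rangle$
is strictly increasing, $k>0$.

Let $V_n(y)=\E^n_{1/2,y}(X_1-y)^2$, computed for the $n$-th equation. By
(K4) and truncation, a subsequence converges locally uniformly to a
continuous function $V$ with $\lambda^2\le2V\le\lambda^{-2}$. Passing to
the limit in the Markov property, we obtain, in the filtration of $(X,Y)$,
\[
\E[(X_1-X_{1/2})^2|\mathcal F_{1/2}]=V(X_{1/2}),\qquad
\E[(Y_1-Y_{1/2})^2|\mathcal F_{1/2}]=V(Y_{1/2}).
\]
Consider the event that $X>0$ on $[0,\frac12]$. On it, the conditional
probability that $X$ vanishes before time $1$ is at most $CX_{1/2}^{-2}$.
The Cauchy--Schwarz inequality then gives
$|V(kX_{1/2})-k^2V(X_{1/2})|\le C/X_{1/2}$ on this event. By (K3) and
continuity, $|V(ky)-k^2V(y)|\le C/y$ for all $y>0$. Hence
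$\limsup_{y\to\infty}V=k^2\limsup_{y\to\infty}V$, which is impossible.
\end{demo}

\begin{prop}\label{pr:curve}
Let $g\in W^{1,2}_{2,\rm loc}$ on an open set, with $g$ and $g_x$
continuous and $\cL g$ locally bounded. Then $\{g=0,\ g_x\ne0\}$ is
negligible.
\end{prop}
\begin{demo}
The first two steps treat $g(t,x)=x$, and the third reduces the general
case to this one. Time integrals are over bounded intervals.
\step{1} We claim that
\begin{equation}\label{eq:small}
\E\int\one_{R\le r}\,\eta^2\,dt=o(r)\qquad(r\to0).
\end{equation}
The occupation time formula gives $\E\int\one_{|X|\le r}\,dt\le Cr$.
It\^o's formula for $(R^2+\eps)^{1/2}$ gives, as $\eps\to0$,
$\E\int\one_{R>0}N^2R^{-3}dt<\infty$. Consequently
\begin{equation}\label{eq:N}
\E\int\one_{R\le r}N^2\,dt=o(r^3).
\end{equation}
Fix $\delta\in(0,1)$ and let $A_t=\{R_t\le r,\ |D_t|\ge\delta r\}$. For
small $r$, Lemma~\ref{le:rot} and Brownian scaling give
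\[
\kappa r^4\,\P(A_t)\le\E\int_t^{t+r^2}N_{t'}^2\one_{R_{t'}\le Mr}\,dt' .
\]
Integrating in $t$ and using (\ref{eq:N}), we find
$\int\P(A_t)\,dt=o(r)$.

Next, $N=-X\eta+D\varsigma(t,X)=-Y\eta+D\varsigma(t,Y)$, so that
$R^2\eta^2\le C(N^2+D^2)$. On
$\{\sqrt\delta\,r\le R\le r,\ |D|<\delta r\}$ we thus have
$\eta^2\le CN^2/(\delta r^2)+C\delta$. The expected time spent in
$\{R<\sqrt\delta\,r\}$ is at most $C\sqrt\delta\,r$. The left-hand side of
(\ref{eq:small}) is therefore at most $C\sqrt\delta\,r+o(r)$, and $\delta$
is arbitrary.
\step{2} Let $K$ be a compact segment of $\{x=0\}$. Lemma~\ref{le:count}
gives $n_r\le C/r$. Since $R_{\tau_i}=0$, Chebyshev's inequality gives,
for every $M'\geq1$,
\[
e_r\le\E\int\one_{R\le M'r}\,\eta^2\,dt+Cr^2n_r/M'^2 .
\]
By (\ref{eq:small}), $e_r=o(r)$. Hence $\Lambda(K)=0$.
\step{3} By locality we may assume $C^{-1}\le g_x\le C$ on a rectangle. By
(K2), up to the exit time, $g(t,X_t)$ and $g(t,Y_t)$ form a pair for an
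equation of the type (\ref{eq:sde}). Let $\tilde D$ and $\tilde L$ be its
difference and local time. Each downcrossing of $[0,\eps]$ by $D$ yields a
downcrossing of $[0,\eps/C]$ by $\tilde D$. The downcrossing theorem
\cite[Theorem VI.1.10]{RY} gives $dL\le C\,d\tilde L$. By Step~2,
$d\tilde L$ does not charge $\{g(t,X_t)=0\}$.
\end{demo}

\section{Switching surfaces and exceptional parameters}\label{sec:ham}

Put $\ell(x)=\sigma_0+\sigma_1|x|$ and
\[
\Phi_{\xi,q}(u)=\xi u+\tfrac12\sigma_2^2qu^2-h(u),\qquad
G(\xi,q)=\max_U\Phi_{\xi,q}.
\]
Let $A(\xi,q)$ be the largest maximizer. Then
\begin{equation}\label{eq:HG}
H(x,p,q)=\tfrac12\ell^2q-\rho xp+G(p+\sigma_2\ell q,q),\qquad
u^*=A(v_x+\sigma_2\ell v_{xx},v_{xx}).
\end{equation}
Let $\cB$ be the closed set of points $(\xi,q)$ that have no neighbourhood
on which the maximizer is unique and Lipschitz continuous.

\begin{lemma}\label{le:B}
The set $\cB$ is the union of a finite set and finitely many arcs
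$\xi=P(q)$, with $q$ in an open interval. On each arc the smallest and
largest maximizers satisfy $u_-(q)<u_+(q)$, the functions $P$, $u_\pm$,
$h(u_\pm)$ are definable and $C^4$, and
\[
P'=-\sigma_2^2\bar u,\qquad\bar u=\tfrac12(u_-+u_+).
\]
If $(\xi,q)\to(P(q_0),q_0)$ with $\pm(\xi-P(q))>0$, then
$A(\xi,q)\to u_\pm(q_0)$. Under condition (a), $(0,0)\notin\cB$.
\end{lemma}
\begin{demo}
Limits of maximizers are maximizers. If $\xi<\xi'$, each maximizer for
$(\xi,q)$ is at most each maximizer for $(\xi',q)$. The definable set of
points with several maximizers therefore meets each line $q={\rm const}$
in a countable, hence finite, set. Cell decomposition splits it into
points and arcs with the stated regularity. The same two properties give
the one-sided limits of $A$. The function
$q\mapsto G(P(q),q)-\Phi_{P(q),q}(u_\pm(q_0))$ has a minimum at $q_0$.
Differentiating for both signs and subtracting gives the formula for $P'$.

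It remains to consider a point $(\xi,q)$ at which $\Phi=\Phi_{\xi,q}$ has
a unique maximizer $u_0$. Such a point lies outside $\cB$ if, for all
nearby parameters, the maximizers lie in a fixed closed interval, possibly
a point, on which the objective is uniformly concave. Choose a finite set
$U_0$ such that $U\setminus U_0$ is a union of open intervals, on each of
which $h$ is $C^3$ and $h'''$ vanishes identically or nowhere.

If $u_0\notin U_0$, then $\Phi''(u_0)<0$. Otherwise maximality would force
$\Phi''(u_0)=\Phi'''(u_0)=0$, and $\Phi$ would be constant near $u_0$.

Let $u_0\in U_0$, and suppose that $U$ extends to the right of $u_0$; the
left side is treated in the same way. The right limits of
$\Phi,\Phi',\Phi''$ exist in $[-\infty,\infty]$. If
$\Phi(u_0+)<\Phi(u_0)$ or $\Phi'(u_0+)<0$, nearby parameters have no
maximizer to the right of $u_0$. Otherwise $\Phi'(u_0+)=0$ and
$\Phi''(u_0+)\le0$, and strict inequality gives uniform concavity on that
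side. The only remaining case is $\Phi'(u_0+)=\Phi''(u_0+)=0$ with $h$
right continuous at $u_0$. These equations determine $(\xi,q)$, so only
finitely many points arise. Under (a) they cannot hold at $(0,0)$.
\end{demo}

Fix an arc and one of the half-lines $x>0$, $x<0$. There
$\ell'=\pm\sigma_1$ is constant. Put $\bar\sigma=\sigma(x,\bar u(q))>0$.
The function $q\mapsto P(q)-\sigma_2\ell(x)q$ has derivative
$-\sigma_2\bar\sigma<0$. Hence the equation $p+\sigma_2\ell q=P(q)$
defines a $C^4$ \emph{switching surface} $q=Q(x,p)$ over an open set
$\mathcal D$, with
\begin{equation}\label{eq:Q}
Q_p=-\frac1{\sigma_2\bar\sigma},\qquad Q_x=-\frac{\ell'Q}{\bar\sigma}.
\end{equation}
On $\mathcal D$ define
\[
\bar H=H(x,p,Q),\qquad\cV=\partial_x+Q\,\partial_p,\qquad
W=cp-\cV\bar H,\qquad f=\cV W-Q_pW .
\]
The meaning of $f$ is as follows. If a solution of (\ref{eq:hjb}) stayed
on the surface, then $p=v_x$ would satisfy $p_x=Q$ and $p_t=W$. The
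compatibility condition of this system is $f=0$.

We call $(\rho,c)$ \emph{regular} if the following two conditions hold.
\begin{itemize}
\item[(R1)] For each switching surface, $\{f=0\}$ has empty interior.
\item[(R2)] If $\pi$ is a definable $C^2$ function on an open interval not
containing $0$, with $(\pi+\sigma_2\ell\pi',\pi')\in\cB$ and
$\frac{d}{dx}H(x,\pi,\pi')=c\pi$ there, then $\pi\equiv0$.
\end{itemize}

\begin{prop}\label{pr:reg}
The parameters that are not regular lie in a finite union $\mathcal E$ of
points and $C^1$ arcs. In the cases listed at the end of
Theorem~\ref{th:main}, all parameters are regular.
\end{prop}
\begin{demo}
We first rewrite (R2), then count dimensions, and finally treat the
special costs. Put $\gamma=\rho+c>0$.
\step{1} Suppose that $\pi$ violates (R2). On a subinterval, $\pi\ne0$ and
$(\pi+\sigma_2\ell\pi',\pi')$ either is a constant $(\xi_0,q_0)$ or runs
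in one arc with $\pi'\ne0$.

In the first case $q_0(1+\sigma_2\ell')=0$, and (\ref{eq:HG}) gives
$(\ell\ell'-\rho x)q_0=\gamma\pi$. Thus $q_0\ne0$, and differentiation
yields
\begin{equation}\label{eq:line}
\sigma_1\sigma_2=1,\qquad2\rho+c=\sigma_1^2 .
\end{equation}
In the second case the graph of $\pi$ is an orbit of $\cV$ on which
$Q\ne0$ and $W=0$. Hence $\cV W=f=0$ on it.
\step{2} The surfaces do not depend on $(\rho,c)$. By (\ref{eq:HG}) and
(\ref{eq:Q}),
\[
W=W_0+\gamma p+\rho xQ,\qquad
f=f_0+\gamma\,\frac{k}{\sigma_2\bar\sigma}
+\rho\,\frac{Q\,\sigma(0,\bar u)}{\bar\sigma}.
\]
Here $W_0$ and $f_0$ do not depend on $(\rho,c)$, and
$k=p+\sigma_2\bar\sigma Q=P(q)+\sigma_2^2\bar u(q)q$ is a function of
$q=Q(x,p)$ alone.

The set $\{Q=0\}$ has empty interior, and outside it the coefficient of
$\rho$ in $f$ is nonzero. Thus $\{(x,p,\rho,\gamma):Q\ne0,\ f=0\}$ has
dimension at most three. Parameters violating (R1) have two-dimensional
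fibres in this set, so they lie in a definable set of dimension at most
one.

The determinant of the affine map $(\gamma,\rho)\mapsto(W,f)$ is
\[
\frac{Q}{\bar\sigma}\,\big[p\,\sigma(0,\bar u)-xk/\sigma_2\big].
\]
In the coordinates $(x,q)$ the bracket is affine in $x$, with constant
term $(P(q)-\sigma_2\sigma_0q)\,\sigma(0,\bar u)$. This term vanishes for
at most one $q$, because its first factor is strictly decreasing. The
determinant therefore vanishes on a set of dimension at most one. It
follows that $\{(x,p,\rho,\gamma):Q\ne0,\ W=f=0\}$ has dimension at most
two. The parameters whose fibre contains a curve lie in a definable set of
dimension at most one. Together with (\ref{eq:line}), this proves the
first claim.
\step{3} In the listed cases $u_\pm$ are constant on each arc. For finite
$U$ this follows from continuity. For the other costs, $\Phi_{\xi,q}$ is,
apart from one value of $q$, either strictly concave or strictly convex on
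each of finitely many fixed intervals. Hence $k$ and
$d=\frac12\sigma_2(u_+-u_-)>0$ are constant.

Put $\theta=\ell'+1/\sigma_2$, which is nonzero because
$\sigma_1\sigma_2\ne1$. We have $\cV Q=-\theta Q/\bar\sigma$ and
$\bar H=a(x,u_\pm)Q+b(x,u_\pm)p-h(u_\pm)$. A direct computation gives
\begin{gather*}
W=\gamma k+Q\,\omega(x),\qquad
\omega=\rho x+\frac{\ell}{\sigma_2}-\gamma\sigma_2\bar\sigma
-\frac\theta2\Big(\bar\sigma-\frac{d^2}{\bar\sigma}\Big),\\
\cV W=Q\Big(\omega'-\frac{\theta\omega}{\bar\sigma}\Big),\qquad
f=\frac{\gamma k}{\sigma_2\bar\sigma}
+Q\Big(\omega'-\frac{\ell'\omega}{\bar\sigma}\Big).
\end{gather*}
Since (\ref{eq:line}) is excluded, failure of (R1) or (R2) forces
$\bar\sigma\omega'=\ell'\omega$ or $\bar\sigma\omega'=\theta\omega$ on an
interval. If $\sigma_1=0$, then $\bar\sigma$ is constant and $\omega$ is
affine with slope $\rho>0$, so both are impossible. If $\sigma_1>0$,
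comparing the coefficients of $1/\bar\sigma$ gives $-\ell'=\ell'$ or
$-\ell'=\theta$. The first is false, and the second implies
$\sigma_1\sigma_2=\frac12$.
\end{demo}

\section{The value function near a switching surface}\label{sec:sec}

From now on $\varsigma$, $a$ and $b$, without arguments, denote the
closed-loop coefficients $\sigma(x,u^*)$, $a(x,u^*)$ and $b(x,u^*)$, and
$\cL$ is the corresponding operator.

We need three facts about uniformly parabolic operators with bounded
measurable coefficients. They concern functions $g\in W^{1,2}_2$; see
\cite[Chapters VI, VII, XI]{L}.
\begin{itemize}
\item[(P1)] If $|g_t+ag_{xx}|\le C_0(|g|+|g_x|)+M$ in $\cC_2$, then the
$W^{1,2}_2(\cC_1)$ norm of $g$, and H\"older norms of $g$ and $g_x$ on
$\overline{\cC_1}$, are at most $C(\sup_{\cC_2}|g|+M)$. This is special to
one space dimension, where $g_x$ solves an equation in divergence form.
\item[(P2)] If $\cL g\le0$, then $g$ is bounded below in the interior in
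terms of $\|g\|_{L^2}$.
\item[(P3)] If $g\ge0$ and $\cL g\le0$ in $\cC_{2r}$, where $r\le1$, and
$0<\vartheta<\frac12$, then for some $\nu>0$
\[
\Big(r^{-3}\int_{\cC_r\cap\{t>2\vartheta^2r^2\}}g^\nu\Big)^{1/\nu}
\le C_\vartheta\inf_{\cC_{\vartheta r}}g .
\]
\end{itemize}
The last statement is the weak Harnack inequality. It implies the strong
maximum principle.

\begin{lemma}\label{le:first}
For $t<T$, the functions $v_t$ and $v_x$ belong to $W^{1,2}_{2,\rm loc}$,
$v_{tx}$ is continuous, $v_{xxx}$ is locally bounded, and almost
everywhere
\begin{equation}\label{eq:lin}
\cL v_t=cv_t,\qquad\cL v_x=(\rho+c)v_x-\varsigma\ell'v_{xx}.
\end{equation}
Under condition (b), $v_x$ has no zeros.
\end{lemma}
\begin{demo}
The function $H$ is locally Lipschitz, and its difference quotients in $q$
are bounded away from zero. Difference quotients of $v$ in $t$ or $x$
therefore satisfy the hypothesis of (P1), with some measurable coefficient
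in place of $a$, uniformly in the step. This gives the Sobolev regularity
and the continuity of $v_{tx}$. The function $\Delta(\cdot,\cdot,u^*(z))$
has a minimum at $z$. For almost every $z$ the functions $v_t,v_x,v_{xx}$
have partial derivatives at $z$, and differentiation gives
(\ref{eq:lin}). The second equation then bounds $v_{xxx}$.

Under (b), the comparison theorem for (\ref{eq:dyn}) shows that each
$v_n$, hence $v$, is monotone in $x$. If $v_x(t_0,x_0)=0$, then
(\ref{eq:lin}) and the strong maximum principle give $v_x=0$ for all
$t>t_0$. By Lemma~\ref{le:ver}, $\varphi$ would be constant.
\end{demo}

Let $\mathcal S$ be the class of bounded continuous semimartingales whose
martingale part is square integrable and whose finite variation part has
integrable variation. By It\^o's formula, $\mathcal S$ is stable under
$C^2$ maps. By Rao's theorem \cite[Chapter III]{Pr}, and It\^o's formula
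for the square, it contains every bounded continuous quasimartingale. The
next lemma starts from the familiar fact that second differences of a
solution of a Bellman equation are supersolutions \cite{K87}.

\begin{lemma}\label{le:second}
For $z=(t,x)$ with $t<T$ put
$m(z)=\lim_{r\downarrow0}\operatorname{ess\,inf}_{\cC_r(z)}v_{tt}$.
\begin{itemize}
\item[(i)] One has $m(z)>-\infty$. If $m(z)<\infty$, then
$v_{tt}(t+r^2\cdot,x+r\,\cdot)\to m(z)$ locally in measure on
$(0,\infty)\times\R$ as $r\to0$.
\item[(ii)] Let $O$ be an open rectangle with compact closure in
$\{t<T,\ x\ne0\}$. For almost every starting point in $O$, each solution
$X$ of (\ref{eq:cl}) has the following properties. Almost surely,
$m(t,X_t)<\infty$ at all times before the exit from $O$. The processes
$v_x(t,X_t)$, $v_{xx}(t,X_t)$ and $v_{tx}(t,X_t)$, stopped at that exit,
belong to $\mathcal S$.
\end{itemize}
\end{lemma}
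\begin{demo}
For $e\in\{(1,0),(0,1),(1,1)\}$ put
\[
g^e_\eps(z)=\exp(-ct)\,\eps^{-2}\big[v(z+\eps e)+v(z-\eps e)-2v(z)\big].
\]
Write $g_\eps=g^{(1,0)}_\eps$ and $g=\exp(-ct)v_{tt}$.
\step{1} Add the two inequalities $\Delta(z\pm\eps e,u^*(z))\ge0$ and
subtract $2\Delta(z,u^*(z))=0$. This gives $\cL g_\eps\le0$ everywhere
and, on $O$,
\begin{equation}\label{eq:super}
\cL g^e_\eps\le C\big(1+\eps^{-1}|v_{xx}(z+\eps e)-v_{xx}(z-\eps e)|\big).
\end{equation}
By Lemma~\ref{le:first}, the right-hand side is bounded in $L^2(O)$, and
$g_\eps\to g$ in $L^2_{\rm loc}$. By (P2), the $g_\eps$ are locally
bounded below, uniformly in $\eps$. In particular $m>-\infty$. Since
$v_x\in C^1$, we also have, locally uniformly,
\begin{equation}\label{eq:unif}
g^{(0,1)}_\eps\to\exp(-ct)v_{xx},\qquad
g^{(1,1)}_\eps-g_\eps\to\exp(-ct)(2v_{tx}+v_{xx}).
\end{equation}
\step{2} Let $i(r)=\operatorname{ess\,inf}_{\cC_r(z)}g$. The second
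difference quotient in time is an average of $v_{tt}$. Hence
$g_\eps\ge i(2r)-o(1)$ on compact subsets of $\cC_{2r}(z)$. Applying (P3)
and letting $\eps\to0$, we get
\[
\Big(r^{-3}\int_{\cC_r(z)\cap\{t'>t+2\vartheta^2r^2\}}(g-i(2r))^\nu\Big)^{1/\nu}
\le C_\vartheta\big(i(\vartheta r)-i(2r)\big).
\]
If $m(z)<\infty$, the right-hand side tends to zero with $r$. Since
$\vartheta$ is arbitrary, (i) follows.
\step{3} Restrict $\eps$ to a sequence along which $g_\eps\to g$ almost
everywhere, and start $X$ at a point where $g_\eps$ stays bounded. Let
$\zeta$ be the exit time from $O$. For a suitable $C$, the stopped
processes $g_\eps(t,X_t)+C$ are nonnegative supermartingales with bounded
initial values. The maximal inequality and Fatou's lemma show that
$\liminf_\eps\sup_{t\le\zeta}g_\eps(t,X_t)<\infty$ almost surely. A path
that visits $z\in O$ immediately enters each $\cC_r(z)$, so this lower
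limit is infinite if $m(z)=\infty$. This proves the first part of (ii).

Each $g^e_\eps$ is bounded at the starting point and bounded below on
$\overline O$, uniformly in $\eps$. It\^o's formula, (\ref{eq:super}) and
(K2) therefore give
\[
\sup_\eps\,\E\int_s^\zeta|\cL g^e_\eps|(t,X_t)\,dt<\infty .
\]
Thus the stopped processes $g^e_\eps(t,X_t)$ have uniformly bounded mean
variation. This bound passes to the uniform limits in (\ref{eq:unif}),
which are therefore bounded continuous quasimartingales along $X$. The
claim follows for $v_{xx}$ and $v_{tx}$. For $v_x$ it follows from
(\ref{eq:lin}) and (K2).
\end{demo}

\begin{prop}\label{pr:surf}
For each switching surface, the set of points $(t,x)$, $t<T$, with
$(x,v_x)\in\mathcal D$, $v_{xx}=Q(x,v_x)$ and $f(x,v_x)\ne0$ is negligible
and has Lebesgue measure zero.
\end{prop}
\begin{demo}
We derive an equation for a switching function, classify its singular
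zeros by blow-up, and count the visits to those that remain.

Write $p=v_x$ and $q=v_{xx}$, and evaluate $Q,\bar H,W,f$ at $(x,p)$. It
suffices to work in a small rectangle $O$ on whose closure
$(x,p)\in\mathcal D$ and $f\ne0$. Put
\[
y=q-Q,\qquad S=v_t-cv+\bar H=H(x,p,Q)-H(x,p,q).
\]
Then $S$ has the sign of $-y$, and the set in question is $\{S=0\}$. By
Lemma~\ref{le:first} and the chain rule, $S$ satisfies the hypotheses of
Proposition~\ref{pr:curve}. Hence $\{S=0,\ S_x\ne0\}$ is negligible, and
it is clearly Lebesgue null. It remains to study $\Gamma=\{S=S_x=0\}$.
\step{1} Let $z_0=(t_0,x_0)\in\Gamma$, and let $f^0$ be the value of $f$
there. We claim that, outside a null set,
\begin{equation}\label{eq:S}
S_t+a(S_{xx}+f^0)=o(1)\qquad\mbox{as }z\to z_0 .
\end{equation}
If $u$ is a maximizer at $z_0$, the function
$\bar H-a(x,u)Q-b(x,u)p$ of $(x,p)$ has a minimum at $(x_0,p(z_0))$. Every
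cluster value of $u^*(z)$ as $z\to z_0$ is such a maximizer. Therefore
\[
\bar H_p=aQ_p+b+o(1),\qquad\bar H_x=aQ_x+\varsigma\ell'q-\rho p+o(1).
\]
Together with (\ref{eq:lin}), this gives
\begin{align*}
S_t&=v_{tt}-cv_t+\bar H_pp_t=-a(q_t-Q_pp_t)+o(1),\\
S_x&=p_t-cp+\bar H_x+\bar H_pq=-ay_x+o(1).
\end{align*}
We also have the exact identity $S_x=p_t-W+\bar H_py$. Since $y$ and $S_x$
tend to zero, so do $y_x$ and $p_t-W$. Differentiating the identity,
\[
S_{xx}=q_t-\cV W+o(1)=-S_t/a+Q_pW-\cV W+o(1),
\]
which is (\ref{eq:S}).

Almost everywhere on $\Gamma$ we have $S_t=S_{xx}=0$. As $f^0\ne0$,
(\ref{eq:S}) shows that $\Gamma$ is Lebesgue null near each of its points,
hence null.
\step{2} Suppose that $m(z_0)<\infty$, and put
$S^r(t,x)=r^{-2}S(t_0+r^2t,x_0+rx)$ for $t\ge0$. Since $S_t-v_{tt}$ is
continuous, Lemma~\ref{le:second}(i) shows that $S^r_t$ converges locally
in measure to a constant $\mu=\mu(z_0)$.

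The quantity $M(r)=\sup_{\cC_1}|S^r|$ is bounded as $r\to0$. Otherwise fix
a small $r_0$ and choose $r_j\to0$ with
$M(r_j)=\max_{[r_j,r_0]}M\to\infty$. The functions $S^{r_j}/M(r_j)$ are
bounded by $4$ on $\cC_2$. By (\ref{eq:S}) and (P1), a subsequence
converges uniformly on $\overline{\cC_1}$ together with its
$x$-derivative, and weakly in $W^{1,2}_2$. The time derivatives tend to
zero in measure and, by (\ref{eq:S}), so do the second space derivatives.
The limit is therefore an affine function of $x$, vanishing at the origin
with its derivative. But its supremum norm is $1$, a contradiction.

By (P1), the family $S^r$ is now relatively compact in the same sense on
bounded subsets of $[0,\infty)\times\R$. Each limit has the form
$\mu t+\phi(x)$ with $\phi(0)=\phi'(0)=0$.

Let $\mu\ne0$. For $x$ in a bounded interval and $t$ large, the limit has
the sign of $\mu$. By Lemma~\ref{le:B}, the rescaled coefficient $a$
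converges there to a constant determined by this sign. Then (\ref{eq:S})
shows that $\phi''$ is constant. So the limit is $\mu t+\beta x^2$, and it
has no common zero with its $x$-derivative on the line $t=1$. Hence every
$(t,x)\in\Gamma$ with $t-t_0$ positive and small enough satisfies
$t-t_0\le|x-x_0|^2$; otherwise we could rescale with $r^2=t-t_0$. It
follows that $\Gamma\cap\{m<\infty,\ \mu\ne0\}$ is a countable union of
sets of the type in Lemma~\ref{le:easy}(ii), and it is negligible.

Let $\mu=0$. Then (\ref{eq:S}) shows that the only limit is $-f^0x^2/2$,
which has a constant sign off the line $x=0$. Using Lemma~\ref{le:B}
again, we obtain a constant $\varsigma^0(z_0)$ such that
\begin{equation}\label{eq:blow}
\begin{gathered}
S^r_x(t,x)\to-f^0x\quad\mbox{locally uniformly},\\
\varsigma(t_0+r^2t,x_0+rx)\to\varsigma^0(z_0)\quad\mbox{locally in measure}.
\end{gathered}
\end{equation}
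\step{3} Consider a pair started in $O$, with the starting point of $X$ as
in Lemma~\ref{le:second}(ii). Let $\zeta$ be the first time at which one
component leaves $O$. After $\zeta$, continue the pair with coefficients
that are constant outside $O$. By that lemma,
$\Lambda(\{m=\infty\})=0$. We must show that $\Lambda(\Gamma_0)=0$ for the
Borel set $\Gamma_0=\Gamma\cap\{m<\infty,\ \mu=0\}$. The measure $\Lambda$
is finite. By Egorov's theorem it suffices to treat a compact set
$K\subset\Gamma_0$ on which (\ref{eq:blow}) holds uniformly in $z_0$ along
$r=1/j$, $j\to\infty$.

Let $Z_t=S_x(t,X_t)$, stopped when $(t,X_t)$ leaves $O$. Since $S_x$ is a
$C^2$ function of $(x,v_x,v_{xx},v_{tx})$, Lemma~\ref{le:second}(ii) gives
$Z\in\mathcal S$. By Tanaka's formula, $|Z|\in\mathcal S$ as well. With
the notation of Lemma~\ref{le:count}, $Z_{\tau_i}=0$ on
$\{\tau_i<\zeta\}$. Therefore
\[
\sum_i\E\big[\one_{\tau_i<\zeta}|Z_{\tau_i+r^2}|\big]
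=\E\int\sum_i\one_{\tau_i<\zeta}\one_{(\tau_i,\tau_i+r^2]}\,d|Z|\le C .
\]
By (K3) and scaling, with conditional probability at least $1/C$ the path
stays within $3r$ of $X_{\tau_i}$ on $[\tau_i,\tau_i+r^2]$ and ends at
distance at least $r$ from it. On that event (\ref{eq:blow}) gives
$|Z_{\tau_i+r^2}|\ge r/C$ for small $r$. Hence $n_r\le C/r$.

Both $X$ and $Y$ are at the point $z_i=(\tau_i,X_{\tau_i})\in K$ at time
$\tau_i$. Fix $M'\ge1$. Apply (K2) to the function
$|\varsigma-\varsigma^0(z_i)|^2\one_{\cC_{M'r}(z_i)}$, whose $L^2$ norm is
$o(r^{3/2})$ by (\ref{eq:blow}), and use Chebyshev's inequality outside
the cylinder. This yields $e_r\le(o(1)+C/M'^2)\,r^2n_r$. Thus $e_r=o(r)$,
and Lemma~\ref{le:count} gives $\Lambda(K)=0$.
\end{demo}

\section{Existence and uniqueness of the optimal strategy}\label{sec:proof}

We now prove Theorem~\ref{th:main}, with $\mathcal E$ as in
Proposition~\ref{pr:reg}. We first show that the whole strip is
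negligible, and then draw the consequences.
\step{1} Let $\Sigma$ be the relatively closed set of points $(t,x)$,
$t<T$, at which $(v_x+\sigma_2\ell v_{xx},v_{xx})\in\cB$. Outside $\Sigma$
the maximizer is unique. By (\ref{eq:HG}) and Lemma~\ref{le:first}, $u^*$
is continuous and locally Lipschitz in $x$ there. So the complement of
$\Sigma$ is negligible by Lemma~\ref{le:easy}(i). We claim that $\Sigma$
is negligible and Lebesgue null.

Proposition~\ref{pr:surf} covers the switching surfaces where $f\ne0$. By
(R1), the remaining triples $(x,p,q)$ with $x\ne0$ and
$(p+\sigma_2\ell q,q)\in\cB$ form a definable set of dimension at most
one. Lines $x={\rm const}$ are negligible by Proposition~\ref{pr:curve}.
By cell decomposition we are left with finitely many sets
\[
\Sigma'=\{(t,x):\ x\in I,\ v_x=\pi(x),\ v_{xx}=\chi(x)\}.
\]
Here $I$ is an open interval not containing $0$, and
$(\pi+\sigma_2\ell\chi,\chi)\in\cB$ on $I$. The functions $\pi$, $\chi$
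and $\hat H(x)=H(x,\pi(x),\chi(x))$ are definable and $C^2$. Each of
$\chi-\pi'$ and $\hat H'-c\pi$ vanishes either identically or nowhere on
$I$. Put
\[
g=v_x-\pi,\qquad\hat g=v_t-cv+\hat H .
\]
Both functions vanish on $\Sigma'$ and satisfy the hypotheses of
Proposition~\ref{pr:curve}.

If $\chi\ne\pi'$, then $g_x\ne0$ on $\Sigma'$, and that proposition
applies.

If $\chi=\pi'$ and $\hat H'=c\pi$, then $\pi=\chi=0$ by (R2). Under (a)
this contradicts Lemma~\ref{le:B}. Under (b), $\Sigma'$ is empty by
Lemma~\ref{le:first}. This is the only use of (a) and (b).

Finally let $\chi=\pi'$ and $\hat H'\ne c\pi$. At points of $\Sigma'$
where $v_{tx}=0$ we have $\hat g_x=\hat H'-c\pi\ne0$, and
Proposition~\ref{pr:curve} applies to $\hat g$. Near a point where
$v_{tx}\ne0$, the derivative $g_t$ has a constant sign and is bounded away
from zero, while $g_{xx}$ is bounded. Since $g=g_x=0$ on $\Sigma'$, any
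two nearby points of $\Sigma'$ satisfy
\[
|t-t'|\le C|g(t,x')-g(t',x')|=C|g(t,x')|\le C'|x-x'|^2 ,
\]
and Lemma~\ref{le:easy}(ii) applies. In each case the sets are locally
contained in graphs, so they are also Lebesgue null. The claim is proved.
\step{2} Let $X,Y$ solve (\ref{eq:cl}) with the same Brownian motion and
the same initial condition. By Step~1, $L\equiv0$. Tanaka's formula then
shows that $X\vee Y$ is also a solution. Uniqueness in law holds by (K1)
and localization, so $X\vee Y$, $X$ and $Y$ have the same law. Hence
$X=Y$. Weak existence follows from (K1) and linear growth. The
Yamada--Watanabe theorem \cite[Theorem IX.1.7]{RY} gives (i). By
Lemma~\ref{le:ver}, $u^*_t$ is optimal and $v$ is the value function.
\step{3} Let $u^n$ be a maximizing sequence, with trajectories $x^n$. By
(\ref{eq:ver}), $\Delta(t,x^n_t,u^n_t)\to0$ in $dt\otimes\P$-measure. For
$z\notin\Sigma$ and $\delta>0$, the lower semicontinuous function
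$\Delta(z,\cdot)$ has a positive infimum on $\{|u-u^*(z)|\ge\delta\}$.
Since $\Sigma$ is null, (K2) and the moment bounds give
$u^n_t-u^*(t,x^n_t)\to0$ in measure.

We conclude as in \cite{GK}. The laws of $(x^n,x^*,w)$ are tight. Their
limits inherit (K2), and $u^*$ is continuous outside a null set. Thus each
limit consists of two solutions of (\ref{eq:cl}) driven by the same
Brownian motion. By (i), $x^n\to x^*$ uniformly in probability. It follows
that $u^n_t\to u^*_t$ in measure, hence in $L^2$. This proves (iii), and a
constant sequence gives the uniqueness in (ii). \hfill$\Box$

\section{A degenerate problem without an optimal strategy}\label{sec:ex}

We prove Theorem~\ref{th:ex} by choosing a reward for which the optimal
goodwill must be a sticky diffusion. Sticky Brownian motion is not adapted
to its driving noise \cite{Ch}, and it has appeared in this way in a
detection problem of Dalang and Shiryaev \cite{DS}. Step~3 adapts Warren's
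use of correlated copies \cite{War}. We take $\sigma_0=0$ in the first
three steps.
\step{1} Let $g(z)=\int_0^\infty y^{-1/2}e^{-y^2/2-yz}\,dy$. This function
is positive and decreasing, it satisfies $g''-zg'=\frac12g$, and
$g'/g\to-\infty$ as $z\to-\infty$. Put $F_1=2(zg-g')$ and
$F=\frac23(zF_1-g)$. Then
\[
F'=F_1,\qquad F''=g,\qquad F''-zF'+\tfrac32F=0 .
\]
The ratio $-F'/F''$ is negative for $z\ge0$. As $z\to-\infty$ it is
positive and tends to zero, by l'H\^opital's rule. Let $\nu>0$ be its
maximum and $z_*$ its largest maximum point. Set
\[
\sigma_2=\sqrt2\,\nu,\qquad x_*=1+\nu z_*,\qquad\psi(x)=F((x-1)/\nu).
\]
Then $\nu^2\psi''+\psi'=x\psi'-\frac32\psi$. This function is nonnegative,
vanishes at $x_*$, and is positive to the right of $x_*$. Its derivative
vanishes at $x_*$, so at that point
\[
\psi'=-\nu^2\psi'',\qquad x\psi'=\tfrac32\psi,\qquad x\psi''=\tfrac12\psi' .
\]
Hence $x_*=-\nu^2/2<0$ and $\psi(x_*)>0$. Define $\varphi=\psi$ on
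$[x_*,\infty)$ and $\varphi(x)=\psi(x_*)|x/x_*|^{3/2}$ for $x<x_*$. By the
three identities, $\varphi\in C^2$. Its second derivative is positive and
bounded. The function $\Theta=\nu^2\varphi''+\varphi'$ has the sign of
$x-x_*$, and $x\varphi'-\frac32\varphi=\Theta^+$.
\step{2} Since $h=0$, discounting only multiplies $J$ by a constant, and
we may take $c=0$. It\^o's formula for $e^{3(t-T)/2}\varphi(x_t)$ gives
\begin{multline*}
J(0,x;u)=e^{-3T/2}\varphi(x)\\
-\E\int_0^Te^{3(t-T)/2}
\big[\Theta^+-u_t\Theta+\nu^2u_t(1-u_t)\varphi''\big](x_t)\,dt .
\end{multline*}
The bracket is nonnegative. For the Lipschitz feedback
$u=\min\{1,n(x-x_*)^+\}$ it vanishes outside $I_n=(x_*,x_*+1/n)$, and it
is at most $o(1)+Cu$ in $I_n$. The occupation time formula gives
$\E\int u_t^2\one_{I_n}(x_t)\,dt\le C/n$. Hence
$\sup J=e^{-3T/2}\varphi(x)$.

An optimal strategy must therefore equal $1$ when $x_t>x_*$ and $0$ when
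$x_t<x_*$. By the occupation time formula it also vanishes almost
everywhere on $\{x_t=x_*\}$. Thus $Y=x_t-x_*$ solves
\begin{equation}\label{eq:sticky}
dY=\beta(Y)\,dt+\sigma_2\one_{Y>0}\,dw,\qquad
\beta(y)=|x_*|-y+\one_{y>0}.
\end{equation}
For $x\ge0$ we have $Y\ge0$, because $Y$ increases while it is negative.
\step{3} Suppose that $Y$ is adapted to the filtration of $w$. Let
$\tilde w$ be an independent Brownian motion and $0<\eps<\pi/2$. Let $Y'$
be the same functional of $w'=w\cos\eps+\tilde w\sin\eps$. The
Ornstein--Uhlenbeck semigroup on Wiener space is strongly continuous in
$L^2$. Hence, for each $t$,
\begin{equation}\label{eq:stab}
(Y'_t,\one_{Y'_t>0})\to(Y_t,\one_{Y_t>0})
\quad\mbox{in probability as }\eps\to0 .
\end{equation}
For $y,y'\ge0$ put
\[
\alpha=\pi-\eps,\qquad k=\pi/\alpha,\qquad\zeta=y'+ye^{i\alpha},\qquad
\Psi(y,y')=\frac{\operatorname{Im}\zeta^k}{\sin\eps}.
\]
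Away from the origin,
$\Psi_{11}+2\cos\eps\,\Psi_{12}+\Psi_{22}=0$, $\Psi_{11}\le0$ and
$\Psi_{22}\le0$. With $\tau=\arg\zeta/\alpha\in[0,1]$,
\[
\Psi_1=k|\zeta|^{k-1}\frac{\sin\eps(1-\tau)}{\sin\eps},\qquad
\Psi_2=k|\zeta|^{k-1}\frac{\sin\eps\tau}{\sin\eps}.
\]
So $\Psi$ is $C^1$ on the closed quadrant, vanishes on the axes, and has
zero gradient at the origin. We have
$(y+y')\sin(\eps/2)\le|\zeta|\le y+y'$. As $\eps\to0$, it follows that
$\Psi_1+\Psi_2\to1$ locally uniformly off the origin, and that
$\Psi\to y\wedge y'$ locally uniformly.

Apply It\^o's formula to $\Psi(Y+\delta,Y'+\delta)$. The second order term
is nonpositive. Letting $\delta\to0$, we get
\[
\E\Psi(Y_T,Y'_T)\le\Psi(Y_0,Y_0)
+\E\int_0^T\big[\beta(Y)\Psi_1(Y,Y')+\beta(Y')\Psi_2(Y,Y')\big]\,dt .
\]
By (\ref{eq:stab}), the integrand tends in probability to
$\beta(Y_t)\one_{Y_t>0}$. All terms are bounded in $L^2$. Thus
$\E Y_T\le Y_0+\E\int_0^T\beta(Y)\one_{Y>0}\,dt$. Comparison with
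(\ref{eq:sticky}) gives $|x_*|\,\E\int_0^T\one_{Y=0}\,dt\le0$. Then $u=1$
almost everywhere, and $Y_T$ is a nondegenerate Gaussian variable. This
contradicts $Y_T\ge0$, so no optimal strategy exists.
\step{4} Let $\sigma_0>0$. All parameters are regular by
Proposition~\ref{pr:reg}. In section~\ref{sec:proof}, conditions (a) and
(b) served only to exclude points where $v_x=v_{xx}=0$. It therefore
suffices to show that $v_{xx}>0$. Take a weak solution of (\ref{eq:cl})
from $(s,x)$, and use its control process from the initial state $x+y$. By
Lemma~\ref{le:ver},
\[
v(s,x+y)\ge e^{-c(T-s)}\,\E\varphi(x_T+e^{s-T}y),
\]
with equality at $y=0$. The right-hand side has a positive second
derivative in $y$, and so $v_{xx}(s,x)>0$. \hfill$\Box$

\section{Further problems}

Our results leave open the case $\sigma_0=0<\sigma_1$ with $0\in U$, where
the noise degenerates only at zero goodwill and zero effort. The arguments
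of sections~\ref{sec:neg} and~\ref{sec:sec} are local, so the new
difficulty lies on the line $x=0$.

We also do not know whether the set $\mathcal E$, the tameness of $h$, or
the alternative between (a) and (b) can be removed from
Theorem~\ref{th:main}. Without these assumptions our proof does not
exclude a contact of infinite order between the derivatives of the value
function and the switching set.

\end{document}
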